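# Minimizing Sparse Convex Sums with Few Gradient Evaluations of Every Component

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider an average of convex functions, the $i$th of which depends on $\nu_i$ known coordinates. We construct a cache that answers almost all gradient requests for a component without evaluating it. Its answers need not be accurate, but they preserve the summed inequalities used in convergence proofs. For Lipschitz components on a bounded set, this gives relative accuracy $\epsilon$ with $O(\nu_i\log(1/\epsilon))$ evaluations of the $i$th component, for all $i$ at once. For small $\epsilon$, this is the worst-case cost of minimizing that component alone. For smooth components with an $\ell_2$ regularizer, we obtain a linearly convergent incremental coordinate method that never locks the decision vector. Under uniform sampling, bounded delays and serial use of each cache, its high-probability evaluation bound is logarithmic in the condition number and independent of the delay. For smooth components with a strongly convex average, a synchronous method combines a similar bound with an accelerated rate. The bounds count evaluations, and assume that each cache solves its local convex subproblems exactly.**

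## I. Introduction

Many large optimization problems are sums in which each term involves only a few variables. Lock-free methods use this structure to limit the interference between threads [1]–[4]. In the incremental coordinate method of Mai and Johansson [2], for example, sparsity determines how quickly the step-size must shrink as the delay grows. These methods evaluate a derivative in every iteration, so their evaluation bounds grow polynomially with both the condition number and the delay.

In isolation, a convex function of $\nu$ variables is much cheaper: cutting-plane methods minimize it with $O(\nu\log(1/\epsilon))$ evaluations, whatever its conditioning [5]. We ask whether a component has to be evaluated more often because it belongs to a large sum, or because the sum is minimized asynchronously. In the three settings below it does not, up to logarithmic factors. Moreover, the resulting methods keep the local structure and the iteration bounds of first-order methods. We prove the following.

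- One mechanism, attached to a single component, reduces its evaluations to its dimension times a logarithm, for any adaptively chosen sequence of bounded requests.
- For Lipschitz convex components on a bounded set, every component is evaluated $O(\nu_i\log(1/\epsilon))$ times. Dong et al. [6] obtained a nearly linear bound on the total count. Our result also covers sums of bounded monotone operators.
- For smooth $\ell_2$-regularized problems, an asynchronous coordinate method converges linearly under inconsistent reads, with an evaluation bound that does not involve the delay. This requires Assumptions 1–3 below.
- For smooth components with a strongly convex average, a synchronous method attains an accelerated rate together with a logarithmic bound for every component.

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_R$ for the ball of radius $R$ around the origin, $\Pi_X$ for the projection onto $X$, and $P_j$ for the projection onto the $j$th coordinate axis. The letter $C$ denotes an absolute constant.

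A function is $L$-smooth if its gradient is $L$-Lipschitz. A convex $L$-smooth function $\varphi$ satisfies [7]

$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\tfrac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2. \tag{1}$$

Hence $\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge\frac1L\|\nabla\varphi(x)-\nabla\varphi(y)\|^2$, which is called cocoercivity, and the map $y\mapsto y-\nabla\varphi(y)/L$ is nonexpansive.

## II. Problem Setup

Our objective is

$$f(x)=\frac1m\sum_{i=1}^m f_i(x_{\mathcal E_i}),\qquad x\in\mathbb R^d,$$

where the $f_i$ are convex and the nonempty sets $\mathcal E_i\subseteq\{1,\dots,d\}$ are known. Vectors indexed by $\mathcal E_i$ are padded with zeros when needed. Let $\nu_i=|\mathcal E_i|$ and $\bar\nu=\max_i\nu_i$. As in [1], [2], let $\Delta$ be the largest fraction of components that share a coordinate. Then $\Delta\ge1/m$ and

$$\frac1m\sum_{i=1}^m\|x_{\mathcal E_i}\|^2\le\Delta\|x\|^2. \tag{2}$$

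In particular, $f$ is $\Delta L$-smooth if every $f_i$ is $L$-smooth. When a strong convexity modulus $\mu$ is present, we write $\kappa=L/\mu$.

An *evaluation* of $f_i$ returns one gradient or subgradient, that is, $\nu_i$ partial derivatives. We count evaluations separately for each $i$. This is the relevant cost when components are expensive simulations or are held at remote sites.

Each method starts at the origin, evaluates $b_i\in\partial f_i(0)$ once, and then works with the centered components

$$\varphi_i(y)=f_i(y)-f_i(0)-\langle b_i,y\rangle .$$

By monotonicity, $\langle g,y\rangle\ge0$ whenever $g\in\partial\varphi_i(y)$.

## III. Algorithms and Convergence Properties

We first describe the cache and three methods that use it. We then state their guarantees and compare them with earlier work.

### A. Description of the algorithms

**The cache.** Fix a centered component $\varphi$ of dimension $\nu$, and let $n=2\nu+1$. To a pair $(y,g)\in\mathbb R^\nu\times\mathbb R^\nu$ we associate an affine function of $z=(p,s,w)\in\mathbb R^n$,

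$$\ell_{y,g}(z)=w-\langle s,y\rangle+\langle g,y-p\rangle .$$

Two choices of $z$ recover familiar inequalities. First,

$$\ell_{y,g}(p,s,\langle s,p\rangle)=\langle g-s,y-p\rangle . \tag{3}$$

Second, for $s\in\partial\varphi(q)$ put $z[p,q]=(p,\,s,\,\varphi(p)+\langle s,q\rangle-\varphi(q))$. If $g\in\partial\varphi(y)$, then

$$\ell_{y,g}(z[p,q])=\big[\varphi(p)-\varphi(y)-\langle g,p-y\rangle\big]+\big[\varphi(y)-\varphi(q)-\langle s,y-q\rangle\big]\ge0. \tag{4}$$

Our convergence proofs use such inequalities only after summing them over time. The cache maintains this sum as an affine function $S$. It keeps $S$ positive on a convex body $Z$ that contains every relevant $z$.

Given $R,M>0$, let $Z_0=\mathcal B_R\times\mathcal B_M\times[-4RM,4RM]$. The *depth* of a point $z$ in a convex body $Z\subseteq Z_0$ is

$$D_Z(z)=\max\Big\{\Big(\frac{\operatorname{vol}E}{\operatorname{vol}Z_0}\Big)^{1/(2n)}:\ E\subseteq Z\text{ is an ellipsoid with center }z\Big\},$$

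and it is zero on the boundary of $Z$.

A *request* consists of a weight $\omega>0$ and a *menu* $\mathcal U$ of acceptable answers. A menu is a nonempty compact convex set of pairs $(y,g)$ on which $\langle y,g\rangle$ is concave.

**Algorithm 1** Cache with parameters $(R,M,\eta)$

Initialize $Z=Z_0$, $S\equiv\eta$ and $\lambda=\eta$, where $\eta>0$. On a request $(\omega,\mathcal U)$:

1. Find the largest $\theta\in[0,1]$ for which some $(y,g)\in\mathcal U$ satisfies $S+\theta\omega\ell_{y,g}\ge\lambda D_Z$ on $Z$.
2. Set $S\leftarrow S+\theta\omega\ell_{y,g}$. Report $\theta$ and the *virtual pair* $(y,g)$.
3. If $\theta<1$, the request is a *miss*. In that case:
   - Find $c\in Z$ with $S(c)=\lambda D_Z(c)$ and $\ell_{y',g'}(c)\le0$ for all $(y',g')\in\mathcal U$.
   - Obtain from the caller a *true pair* $(y^\circ,g^\circ)$ with $\langle y^\circ,g^\circ\rangle\ge0$ and $\ell_{y^\circ,g^\circ}(c)\le0$.
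   - Set $Z\leftarrow Z\cap\{\ell_{y^\circ,g^\circ}\ge0\}$ and $\lambda\leftarrow(1+\frac1{72n})\lambda$.

The component is evaluated only on a miss. If the true pair belongs to the menu, the condition $\ell_{y^\circ,g^\circ}(c)\le0$ holds automatically. In the formulas below, terms multiplied by $1-\theta$ are absent when $\theta=1$.

Testing a value of $\theta$ is a convex problem in the center and shape of an $n$-dimensional ellipsoid. It involves no other component. We assume that these local problems are solved exactly.

**The cached subgradient method.** Let $X\subseteq\mathcal B_R$ be closed and convex with $0\in X$. Let $f_i$ be $M_i$-Lipschitz with $M_i>0$, and put $\bar M=\frac1m\sum_iM_i$. Fix a horizon $K$, set $x(1)=0$, and give cache $i$ the parameters $(R,2M_i,RM_i\sqrt K)$.

At step $k$, cache $i$ receives weight $1$ and the menu $\{(x(k)_{\mathcal E_i},g):\|b_i+g\|\le M_i\}$. On a miss it is given the true pair with $g^\circ\in\partial\varphi_i(x(k)_{\mathcal E_i})$. We then set

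$$g_i(k)=b_i+\theta g+(1-\theta)g^\circ,\qquad x(k+1)=\Pi_X\Big(x(k)-\frac{R}{\bar M\sqrt K}\cdot\frac1m\sum_i g_i(k)\Big).$$

The output is $\bar x=\frac1K\sum_{k=1}^Kx(k)$.

**The asynchronous method.** Now let the $f_i$ be $L$-smooth, and consider the objective $f(x)+\frac\mu2\|x\|^2$. Algorithm 2 samples a component and a coordinate as in [2], without mini-batching. It uses the control variates $\alpha_i$ of dual-free SDCA [8] to remove the residual error.

**Algorithm 2** Cached incremental coordinate descent

Initialize the shared vector $x=0$ and $\alpha_i=0\in\mathbb R^{\mathcal E_i}$. Given a step-size $\gamma$, let $\rho=1-\gamma\mu$. Each worker repeats:

1. Sample $i$ and read the coordinates $\mathcal E_i$ of $x$, obtaining $\hat x$. Take the next ticket $k\in\{0,1,\dots\}$ from a shared counter.
2. Send cache $i$ the weight $\rho^{-(k+1)}$ and the menu $\{(\hat x-g/L,\,g):\|g\|\le L\|\hat x\|\}$. On a miss, evaluate $g^\circ=\nabla\varphi_i(\hat x)$ and supply $(\hat x-g^\circ/L,\,g^\circ)$.
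3. Set $g(k)=b_i+\theta g+(1-\theta)g^\circ$.
4. Sample $j\in\mathcal E_i$ and set $u(k)=\nu_iP_j(g(k)-\alpha_i)$.
5. Add $\gamma\mu m\,u(k)$ to $\alpha_i$, and atomically add $-\gamma u(k)$ to $x$.

Iterations are labeled by their tickets, as in the after-read ordering of [3]. We write $x(k)=-\gamma\sum_{t<k}u(t)$ and make three assumptions.

*Assumption 1 (Sampling):* Given iterations $0,\dots,k-1$, the index $i(k)$ is uniform. Given also $i(k)$ and $\hat x(k)$, the coordinate $j(k)$ is uniform on $\mathcal E_{i(k)}$.

*Assumption 2 (Inconsistent reads with bounded delay):* The read $\hat x(k)$ is the restriction to $\mathcal E_{i(k)}$ of $x(k)+\gamma\sum_{t\in J(k)}u(t)$. Here $J(k)\subseteq\{k-\bar\tau,\dots,k-1\}$ is arbitrary and may depend on $i(k)$, and $u(t)=0$ for $t<0$.

*Assumption 3 (Private records):* Iterations that sample the same $i$ use cache $i$ and $\alpha_i$ one at a time, in ticket order.

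Thus $x$ is never locked, and a worker waits only if another worker holds the same component. Assumption 1 is an idealization of the kind made in [2]–[4].

**The accelerated method.** Finally, let the $f_i$ be $L$-smooth and let $f$ itself be $\mu$-strongly convex, with minimum value $f^\star$. This is the problem class of [2].

**Algorithm 3** One stage of cached accelerated descent

Given $G>0$ with $G\ge f(0)-f^\star$, set $a=\sqrt{\Delta\kappa}$, $K=\lceil5a\rceil$, $R=\sqrt{2G/\mu}$ and $x(0)=x(-1)=0$. Give each component the state $(\xi_i,g_i)=(0,0)$ and a new cache with parameters $(R,LR,aG)$. For $k=1,\dots,K$:

1. For all $i$ in parallel, with $v=(2x(k-1)-x(k-2))_{\mathcal E_i}$:
   - Send cache $i$ weight $1$ and the menu $\{(y,\ g_i+L(v-y)/a):\|y\|\le R\}$. Receive $\theta$ and $(y,g')$, and set $\xi'=\xi_i+(v-y)/a$.
   - On a miss with $c=(p,s,w)$, set $\xi''=(a\xi_i+v)/(a+1)$. Evaluate $g''=\nabla\varphi_i(\xi'')$ and $\nabla\varphi_i(p)$, and supply the true pair $(p,\nabla\varphi_i(p))$.
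   - Set $(\xi_i,g_i)\leftarrow\theta(\xi',g')+(1-\theta)(\xi'',g'')$.
2. Set $x(k)=\Pi_{\mathcal B_R}\big(x(k-1)-\frac a{\Delta L}\cdot\frac1m\sum_i(b_i+g_i)\big)$.

Output $q=\frac1{K+a}\sum_{k=1}^Kx(k)$.

All evaluations in one iteration can be made in a single parallel round.

### B. Convergence guarantees

The first theorem holds for every sequence of requests, however it is chosen.

**Theorem 1:** Every step of Algorithm 1 can be carried out, provided the caller supplies true pairs as required. Consider any finite run with weights $\omega_t$ and replies $\theta_t,(y_t,g_t)$, and let $W=\sum_t\omega_t$.

(a) If $z\in Z_0$ satisfies $\ell_{y^\circ,g^\circ}(z)\ge0$ for all true pairs supplied, then

$$\sum_t\omega_t\theta_t\,\ell_{y_t,g_t}(z)\ge-\eta .$$

(b) If all virtual and true pairs lie in $\mathcal B_{HR}\times\mathcal B_{HM}$, where $H\ge1$, then the number of misses is at most

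$$220\,\nu\ln\!\big(9H^3(1+RMW/\eta)\big).$$

*Proof:* See Appendix A. ∎

**Theorem 2:** Let $\epsilon\in(0,\frac12]$ and $K=\lceil4/\epsilon^2\rceil$. For $M_i$-Lipschitz convex components, the cached subgradient method satisfies

$$f(\bar x)-\min_Xf\le\epsilon R\bar M,$$

and it evaluates each $f_i$ at most $C\nu_i\log(1/\epsilon)$ times.

Suppose instead that the subgradient maps are replaced by monotone operators $F_i$ on $\mathbb R^{\mathcal E_i}$ with $\|F_i\|\le M_i$ on $X$. Then the same evaluation bound holds, and $F=\frac1m\sum_iF_i$ satisfies $\langle F(p),\bar x-p\rangle\le\epsilon R\bar M$ for all $p\in X$.

*Proof:* See Appendix B. ∎

**Theorem 3:** Let the $f_i$ be convex and $L$-smooth, let $x^\star$ minimize $f(x)+\frac\mu2\|x\|^2$, and let Assumptions 1–3 hold. Choose $R>0$ and $\gamma>0$ with

$$R^2\ge\|x^\star\|^2+\frac1{mL\mu}\sum_i\|\nabla f_i(x^\star)\|^2,\qquad \gamma\le\Big(2\bar\nu(L+m\mu)+\bar\tau\big(3L\sqrt{\Delta\bar\nu}+2\mu\big)\Big)^{-1}. \tag{5}$$

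Run Algorithm 2 with cache parameters $(R,LR,R^2/(2\gamma m))$. Then $\mathbb E\|x(k)-x^\star\|^2\le2\rho^kR^2$.

Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$ the following bounds hold for all $k$ and all $i$:

$$\|x(k)-x^\star\|^2\le\frac{2\rho^kR^2}{\delta},\qquad N_i(k)\le C\nu_i\log\frac{2m\bar\nu(1+\kappa)}{\delta\rho^k}.$$

Here $N_i(k)$ is the number of evaluations of $f_i$ in the first $k$ iterations.

*Proof:* See Appendix C. ∎

**Theorem 4:** Let the $f_i$ be convex and $L$-smooth, and let $f$ be $\mu$-strongly convex. Algorithm 3 returns $q$ with $f(q)-f^\star\le G/2$, and it evaluates each $f_i$ at most $C\nu_i\log(2\kappa)$ times.

Repeat it with the origin moved to $q$ and $G$ halved. For $\epsilon\le\frac12$, this reaches accuracy $\epsilon G$ in $O(\sqrt{\Delta\kappa}\log(1/\epsilon))$ parallel rounds, with $O(\nu_i\log(2\kappa)\log(1/\epsilon))$ evaluations of each $f_i$.

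*Proof:* See Appendix D. ∎

Theorem 2 is optimal at high accuracy. Consider minimizing one $M$-Lipschitz convex function over $\mathcal B_R\subset\mathbb R^\nu$ to accuracy $\epsilon RM$. Once $\epsilon$ is below a fixed negative power of $2\nu$, every deterministic method needs $\Omega(\nu\log(1/\epsilon))$ evaluations in the worst case [5]. Making the other components negligible shows that the order of the bound cannot be improved for any $i$.

The closest earlier result is that of Dong et al. [6]. They combine cutting planes with an interior-point method and bound the *total* number of evaluations by $\sum_i\nu_i$ times a logarithm. They describe a count of about $\nu_i$ for each component as the intuition behind this bound. Their method is sequential and chooses its queries by solving problems that couple all components. Theorem 2 proves the bound for every component, using only local decisions. It therefore controls the total cost for every assignment of prices to the components.

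Theorem 3 should be compared with [2]. When $m\mu\le L$, the step-size (5) is at least of the order of the one in [2] with batch size one, and there is no residual error. The number of iterations still grows with $\bar\tau$, but the bound on the evaluations needed to reach $\rho^k\le\epsilon$ does not contain $\bar\tau$. By contrast, the accelerated lock-free method of [4] has a total evaluation bound of order $\big(m+\sqrt{m\kappa(1+\sqrt\Delta\bar\tau)}\big)\log(1/\epsilon)$. Our bound is smaller when the condition number or the delay is sufficiently large relative to $m$ and the $\nu_i$.

Theorem 4 has the round count of Nesterov's method for a $\Delta L$-smooth function [7], although that method evaluates every component in every round. A slow component can therefore hold up Algorithm 3 only $O(\nu_i\log 2\kappa)$ times per stage. There is no conflict with the $\sqrt{m\kappa}$ lower bound of [9], which uses components of high dimension.

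Gradient evaluations are also skipped by lazily aggregated gradients [10] and by gradient sliding [11], but neither gives bounds of this form. Several of our tools are borrowed. The functions $\ell_{y,g}$ come from Fitzpatrick's representation of monotone operators [12], and their weighted sums resemble accuracy certificates [13]. Lemma 1 adapts the volume argument behind the method of inscribed ellipsoids [14], [15]. Algorithm 3 mixes a dual step of Chambolle–Pock type [16] with the primal-dual form of Nesterov's step [17]. To our knowledge, the cache itself is new.

## IV. Conclusion

In the settings studied here, a component of a sparse convex sum needs hardly more evaluations than it would need alone. A local cache achieves this inside subgradient, asynchronous and accelerated methods.

The results concern evaluation counts, and each request costs a local convex computation. We have not analyzed rounding errors or tested the methods numerically. It remains open whether one method can combine the guarantees of Theorems 3 and 4.

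## Appendix

We begin with two facts about the depth. The pairs $(z,B)$ with $B\succeq0$ and $z+B\mathcal B_1\subseteq Z$ form a compact convex set, and $(\det B)^{1/n}$ is concave. Hence $D_Z^2$ and $D_Z$ are concave and upper semicontinuous, with values in $[0,1]$.

Next, an affine function $S$ with $S\ge\lambda D_Z$ on $Z$ for some $\lambda>0$ is strictly positive on $Z$. Indeed, suppose $S(z)=0$, and let $z'$ be an interior point. Concavity of $D_Z^2$ gives

$$tS(z')=S(z+t(z'-z))\ge\lambda\sqrt t\,D_Z(z'),$$

which fails for small $t>0$.

**Lemma 1:** Let $c$ be an interior point of $Z$, let $\ell$ be a nonconstant affine function with $\ell(c)\le0$, and let $Z'=Z\cap\{\ell\ge0\}$. Every interior point $z$ of $Z'$ satisfies

$$D_Z\Big(\frac{c+z}2\Big)\ge\Big(1+\frac1{72n}\Big)\frac{D_Z(c)+D_{Z'}(z)}2 .$$

*Proof:* Volume ratios are affine invariants. We may therefore assume that $z=0$ and that the ellipsoid attaining $D_{Z'}(z)$ is $\mathcal B_1$. Since $\ell>0$ on the open unit ball, $\|c\|\ge1$. Let $c+B\mathcal B_1$, with $B\succ0$, attain $D_Z(c)$.

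The support function $h$ of $Z$ satisfies $h(u)\ge\|u\|$ and $h(u)-\langle c,u\rangle\ge\|Bu\|$. Adding these inequalities, and then multiplying them, gives

$$h(u)-\tfrac12\langle c,u\rangle\ge\tfrac12\|(I+B)u\|,\qquad \big(h(u)-\tfrac12\langle c,u\rangle\big)^2\ge u^\top\big(B+\tfrac14cc^\top\big)u .$$

So $Z$ contains the ellipsoids with center $c/2$ and shape matrices $\frac12(I+B)$ and $(B+\frac14cc^\top)^{1/2}$. If $t$ is the largest eigenvalue of $B$, their determinants are at least

$$\sqrt{\det B}\ \frac{1+t}{2\sqrt t}\qquad\text{and}\qquad\sqrt{\det B}\ \sqrt{1+\frac1{4t}} .$$

The first is at least $\sqrt{\frac98\det B}$ when $t\ge2$, and the second is when $t\le2$.

Write $D=D_Z(c/2)$, $D_1=D_Z(c)$ and $D_2=D_{Z'}(0)$. We have shown that $D^2\ge\beta D_1D_2$, where $\beta=(9/8)^{1/(2n)}\ge1+\frac1{17n}$. Concavity of $D_Z^2$ gives $D^2\ge(D_1^2+D_2^2)/2$. Therefore

$$\Big(\frac{D_1+D_2}2\Big)^2\le\frac{1+\beta}{2\beta}D^2 .$$

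The lemma follows because $\frac{2\beta}{1+\beta}\ge1+\frac1{35n}\ge(1+\frac1{72n})^2$. ∎

### A. Proof of Theorem 1

The point $z^\circ=(0,0,3RM)$ is interior to $Z_0$, and every true pair has $\ell_{y^\circ,g^\circ}(z^\circ)>0$. Hence $Z$ always has nonempty interior. We show by induction that

$$S\ge\lambda D_Z\quad\text{on }Z. \tag{6}$$

This holds initially because $D_{Z_0}\le1$.

Assume (6) before a request, and let $\bar\ell=\max_{(y,g)\in\mathcal U}\ell_{y,g}$. The function $S+\theta\omega\ell_{y,g}-\lambda D_Z$ is convex and lower semicontinuous in $z$. It is concave and continuous in $(y,g)\in\mathcal U$. By the minimax theorem, a value $\theta$ is feasible in Step 1 exactly when

$$S+\theta\omega\bar\ell-\lambda D_Z\ge0\quad\text{on }Z. \tag{7}$$

The feasible values form a closed set containing $0$, so there is a largest one. Let $S^+$ be the function after Step 2. It satisfies (6), which completes the induction step if $\theta=1$.

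Suppose that $\theta<1$. For each $\theta'\in(\theta,1]$, inequality (7) with $\theta'$ in place of $\theta$ fails at some point. By (6), $\bar\ell<0$ at that point. Let $c$ be a limit of such points as $\theta'\downarrow\theta$. Then $\bar\ell(c)\le0$, and upper semicontinuity gives

$$\lambda D_Z(c)\le S^+(c)\le S(c)+\theta\omega\bar\ell(c)\le\lambda D_Z(c).$$

So the point required in Step 3 exists. Any such point is interior to $Z$, since $\lambda D_Z(c)=S^+(c)>0$.

Let $Z'$ be the body after the cut. The cutting function is nonconstant, because its coefficient of $w$ is $1$. For $z$ in the interior of $Z'$, Lemma 1 gives

$$S^+(z)=2S^+\Big(\frac{c+z}2\Big)-S^+(c)\ge2\lambda D_Z\Big(\frac{c+z}2\Big)-\lambda D_Z(c)\ge\Big(1+\frac1{72n}\Big)\lambda D_{Z'}(z).$$

On the boundary of $Z'$ the depth is zero. This proves (6).

A point $z$ as in (a) is never cut off. Hence $S(z)\ge0$, which is the claim in (a).

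For (b), consider the ellipsoid with center $z^\circ$ and semi-axes $R/H$, $M/H$ and $RM/H$ in the $p$, $s$ and $w$ directions. It lies in $Z_0$. On it, every true pair satisfies $\ell_{y^\circ,g^\circ}\ge2RM-RM-RM=0$, so it remains in $Z$. A translate of its dilation by $5H$ contains $Z_0$. Thus $D_Z(z^\circ)\ge(5H)^{-1/2}$.

After $N$ misses, (6) at $z^\circ$ gives

$$\eta\Big(1+\frac1{72n}\Big)^N(5H)^{-1/2}\le S(z^\circ)\le\eta+(3+H^2)RMW .$$

Since $\ln(1+\frac1{72n})\ge\frac1{72n+1}\ge\frac1{220\nu}$, part (b) follows. ∎

### B. Proof of Theorem 2

Each true pair lies in its menu and has a nonnegative inner product, so it is admissible. Every answer satisfies $\|g_i(k)\|\le M_i$. The usual projected subgradient estimate therefore gives, for all $p\in X$,

$$\frac1m\sum_i\sum_{k=1}^K\langle g_i(k),x(k)-p\rangle\le R\bar M\sqrt K. \tag{8}$$

Fix $i$ and restrict all vectors to $\mathcal E_i$. For fixed $y$, the function $\ell_{y,g}$ is affine in $g$. At any $z\in Z_0$ where all true pairs give nonnegative values, Theorem 1(a) thus implies

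$$\sum_{k=1}^K\ell_{x(k),\,g_i(k)-b_i}(z)\ge-RM_i\sqrt K .$$

By (4) we may take $z=z[p,\bar x]$, which lies in $Z_0$ because $\varphi_i$ is $2M_i$-Lipschitz and vanishes at the origin. Restoring the linear part of $f_i$, we obtain

$$K\big(f_i(\bar x)-f_i(p)\big)\le\sum_{k=1}^K\langle g_i(k),x(k)-p\rangle+RM_i\sqrt K .$$

Averaging over $i$ and using (8) gives $f(\bar x)-f(p)\le2R\bar M/\sqrt K\le\epsilon R\bar M$.

For monotone operators, $b_i=F_i(0)$, and we take $z=(p,s,\langle s,p\rangle)$ with $s=F_i(p)-b_i$. By (3), all true pairs give nonnegative values at $z$. The same calculation then holds with $\langle F_i(p),\bar x-p\rangle$ in place of $f_i(\bar x)-f_i(p)$.

In both cases Theorem 1(b) applies with $H=1$ and $RMW/\eta=2\sqrt K$. This gives the evaluation bound. ∎

### C. Proof of Theorem 3

Put $\omega_k=\rho^{-(k+1)}$ and

$$h(k)=g(k)-\nabla f_{i(k)}(x^\star),\qquad\sigma(k)=\langle h(k),\hat x(k)-x^\star\rangle-\tfrac1L\|h(k)\|^2 .$$

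With exact gradients, each $\sigma(k)$ would be nonnegative. We first show that the caches control the weighted sum of these terms.

The true pairs of cache $i$ have the form $(y-\nabla\varphi_i(y)/L,\nabla\varphi_i(y))$. By cocoercivity, the pairs of this form make up a monotone set, and this set contains $(0,0)$. Each true pair lies in its menu, so it is admissible.

Let $(p,s)$ be the pair of this form with $y=x^\star_{\mathcal E_i}$, and let $z=(p,s,\langle s,p\rangle)$. Then $\|p\|\le R$ and $\|s\|\le LR$, so $z\in Z_0$. By (3), all true pairs give nonnegative values at $z$. Also by (3), $\sigma(k)$ is the value at $z$ for the $\theta$-mixture of the virtual and true pairs. By concavity on the menu, it is at least $\theta$ times the value for the virtual pair. Applying Theorem 1(a) to all $m$ caches gives, on every sample path,

$$R^2+2\gamma\sum_{t<k}\omega_t\sigma(t)\ge0. \tag{9}$$

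Next, let $e_i=\alpha_i-\nabla f_i(x^\star)$ before iteration $k$. The updates preserve the identity $x(k)=-\frac1{\mu m}\sum_i\alpha_i$. Together with optimality of $x^\star$, this gives $\frac1m\sum_ie_i=-\mu(x(k)-x^\star)$. Define

$$V(k)=\|x(k)-x^\star\|^2+\frac1{mL\mu}\sum_i\|e_i\|^2,$$

so that $V(0)\le R^2$.

We drop the argument $k$ and write $v=h-e_i$. Averaging over $j$ gives $\mathbb E_ju=v$ and $\mathbb E_j\|u\|^2=\nu_i\|v\|^2$. Hence

$$\mathbb E_jV(k+1)-V(k)=-2\gamma\langle v,x-x^\star\rangle+\frac{2\gamma}L\langle v,e_i\rangle+\gamma^2\Big(1+\frac{m\mu}L\Big)\mathbb E_j\|u\|^2 .$$

We have $2\langle v,e_i\rangle=\|h\|^2-\|e_i\|^2-\|v\|^2$. By Young's inequality,

$$-2\langle h,x-x^\star\rangle\le-2\sigma-\tfrac1L\|h\|^2+L\|\hat x-x_{\mathcal E_i}\|^2 .$$

Set $\beta_1=\gamma/(2L\bar\nu)$. By (5), $\gamma^2(1+m\mu/L)\le\beta_1$, while $\frac\gamma L\|v\|^2\ge2\beta_1\mathbb E_j\|u\|^2$. It follows that

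$$\mathbb E_j\big[V(k+1)+\beta_1\|u\|^2\big]+2\gamma\sigma\le V(k)+2\gamma\langle e_i,x-x^\star\rangle-\frac\gamma L\|e_i\|^2+\gamma L\|\hat x-x_{\mathcal E_i}\|^2 .$$

We now average over $i$. The two middle terms on the right contribute at most $-\gamma\mu V(k)$. The read error is bounded coordinatewise by $\gamma\sum_{t=k-\bar\tau}^{k-1}|u(t)|$, a vector determined by the earlier iterations. We apply (2) to this vector and use Cauchy–Schwarz. With $\beta_2=\gamma^3L\Delta\bar\tau$, and with $\mathbb E_k$ denoting expectation given the earlier iterations, we get

$$\mathbb E_k\big[V(k+1)+2\gamma\sigma(k)+\beta_1\|u(k)\|^2\big]\le\rho V(k)+\beta_2\sum_{t=k-\bar\tau}^{k-1}\|u(t)\|^2 .$$

Consequently,

$$Y(k)=\rho^{-k}V(k)+\Big[R^2+2\gamma\sum_{t<k}\omega_t\sigma(t)\Big]+\sum_{t<k}\omega_t\Big(\beta_1\|u(t)\|^2-\beta_2\sum_{l=t-\bar\tau}^{t-1}\|u(l)\|^2\Big)$$

is a supermartingale with $Y(0)\le2R^2$.

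Condition (5) implies $\rho^{-\bar\tau}\le2$ and $4\beta_2\bar\tau\le\beta_1$. Exchanging the order of summation and using (9), we find

$$Y(k)\ge\rho^{-k}V(k)+\frac{\beta_1}2\sum_{t<k}\|u(t)\|^2\ge0 .$$

This proves the bound in expectation. By the maximal inequality for nonnegative supermartingales, $\sup_kY(k)\le2R^2/\delta$ with probability at least $1-\delta$. On this event the stated error bound holds, and

$$\|\hat x(k)-x(k)_{\mathcal E_{i(k)}}\|^2\le\gamma^2\bar\tau\cdot\frac2{\beta_1}\cdot\frac{2R^2}\delta=\frac{8\gamma L\bar\nu\bar\tau R^2}{\delta}\le\frac{3\sqrt{m\bar\nu}\,R^2}\delta .$$

The last step uses (5) and $\Delta\ge1/m$.

Hence $\|\hat x(k)\|\le6R\sqrt{m\bar\nu/\delta}$ for every $k$, and Theorem 1(b) applies with $H=12\sqrt{m\bar\nu/\delta}$. The first $k$ weights sum to $W\le\rho^{-k}/(\gamma\mu)$, so

$$\frac{RMW}\eta\le LR^2\cdot\frac{\rho^{-k}}{\gamma\mu}\cdot\frac{2\gamma m}{R^2}=2m\kappa\rho^{-k}.$$

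The step-size cancels, and the bound on $N_i(k)$ follows. ∎

### D. Proof of Theorem 4

Since $\mu\le\Delta L$, we have $a\ge1$ and $K\le6a$. Strong convexity gives $\|x^\star\|\le R$ for the minimizer $x^\star$. Fix a component, drop its index from $\varphi_i,\xi_i,g_i$, and restrict all vectors to $\mathcal E_i$.

*The true pairs are admissible.* On a miss with $c=(p,s,w)$ we have $\|p\|\le R$, so the menu contains a pair $(p,g)$. The value $\ell_{p,g}(c)=w-\langle s,p\rangle$ is nonpositive and does not depend on $g$. Hence $\ell_{p,\nabla\varphi(p)}(c)\le0$.

*One step.* Define

$$\Phi(\xi,g)=\sup_y\Big\{\varphi(y)+\langle\nabla\varphi(y),\xi-y\rangle+\tfrac1{2L}\|\nabla\varphi(y)-g\|^2\Big\}.$$

This function is convex, and (1) gives $\Phi(\xi,\nabla\varphi(\xi))=\varphi(\xi)$. In particular, $\Phi(0,0)=0$.

Let $(\xi^+,g^+)$ be either $(\xi',g')$ or $(\xi'',g'')$. We claim that

$$\Phi(\xi^+,g^+)+\tfrac1{2L}\|g^+-g\|^2\le\Phi(\xi,g)+\langle g^+,\xi^+-\xi\rangle. \tag{10}$$

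In the first case $g^+-g=L(\xi^+-\xi)$, and expanding the square shows that equality holds for each term in the supremum. In the second case, take $y=\xi''$ in the supremum defining $\Phi(\xi,g)$. By (10) and convexity, $\Phi$ stays finite along the run.

In both cases $a(\xi^+-\xi)=v-y^+$, where $y^+=y$ in the first case and $y^+=\xi''$ in the second. For any $z=(p,s,w)$ we therefore have

$$\ell_{v,g^+}(z)=\ell_{y^+,g^+}(z)+a\langle g^+-s,\xi^+-\xi\rangle .$$

Put $\Phi_s(\xi,g)=\Phi(\xi,g)-\langle s,\xi\rangle$. Then (10) yields

$$\ell_{v,g^+}(z)\ge\ell_{y^+,g^+}(z)+a\Big[\Phi_s(\xi^+,g^+)-\Phi_s(\xi,g)+\tfrac1{2L}\|g^+-g\|^2\Big]. \tag{11}$$

*Summation.* Take $z=z[x^\star,q]$, so that $s=\nabla\varphi(q)$. This point lies in $Z_0$, since $\|q\|\le R$. Let $v_k$ be the input and $(\xi_k,g_k)$ the state after step $k$.

Average the two cases of (11) with weights $\theta$ and $1-\theta$. The left side is affine in $g^+$, and the bracket is convex in $(\xi^+,g^+)$. Moreover, $\ell_{\xi'',g''}(z)\ge0$ by (4). We sum over $k$ and apply Theorem 1(a). We also take $y=q$ in the supremum defining $\Phi(\xi_K,g_K)$. With the convention $g_{K+1}=s$, the result is

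$$\sum_{k=1}^K\ell_{v_k,g_k}(z)\ge-aG+a\big(\varphi(q)-\langle s,q\rangle\big)+\frac a{2L}\sum_{k=1}^K\|g_{k+1}-g_k\|^2. \tag{12}$$

Let $r_k=x(k)-x(k-1)$, so that $r_0=0$ and $v_k=x(k)-r_k+r_{k-1}$. Since $\sum_kx(k)=(K+a)q$, summation by parts shows that the left side of (12) equals

$$K\big(\varphi(x^\star)-\varphi(q)\big)-a\langle s,q\rangle+\sum_{k=1}^K\langle g_k,x(k)-x^\star\rangle+\sum_{k=1}^K\langle g_{k+1}-g_k,r_k\rangle .$$

Applying Young's inequality to the last sum and restoring the affine part of $f_i$, we obtain

$$(K+a)f_i(q)-Kf_i(x^\star)-af_i(0)\le aG+\sum_{k=1}^K\Big(\langle b_i+g_k,x(k)-x^\star\rangle+\frac L{2a}\|(r_k)_{\mathcal E_i}\|^2\Big). \tag{13}$$

We now return to vectors in $\mathbb R^d$. Let $\bar g_k$ be the average of the vectors $b_i+g_k$ over all components. The projection in Step 2 gives

$$\langle\bar g_k,x(k)-x^\star\rangle\le\frac{\Delta L}{2a}\Big(\|x(k-1)-x^\star\|^2-\|x(k)-x^\star\|^2-\|r_k\|^2\Big).$$

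Average (13) over $i$. By (2), the terms in $r_k$ are absorbed, and

$$(K+a)\big(f(q)-f^\star\big)\le a\big(f(0)-f^\star\big)+aG+\frac{\Delta L}{2a}R^2\le3aG .$$

Since $K+a\ge6a$, it follows that $f(q)-f^\star\le G/2$.

*Number of evaluations.* We have $\|v_k\|\le3R$, so either move increases $\|\xi\|$ by at most $4R/a$. Thus $\xi$, $\xi'$ and $\xi''$ always lie in $\mathcal B_{24R}$. The first move preserves $g-L\xi$, and the second gives $\|g''-L\xi''\|\le L\|\xi''\|$. By induction, $\|g-L\xi\|\le24LR$, and so $\|g'\|\le48LR$.

Theorem 1(b) therefore applies with $H=48$ and $RMW/\eta=LR^2K/(aG)\le12\kappa$. Each miss costs two evaluations, and computing $b_i$ costs one more. ∎
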